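\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vmax}{v_{\max}}

\title{A Simple Auction for EQ1 and Pareto Optimal Allocations\\ under Positive Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation of indivisible goods is \emph{equitable up to one good} (EQ1) if no agent remains better off than another once its best good is removed. Freeman, Sikdar, Vaish, and Xia (2019) proved that for additive valuations with strictly positive integer values, an EQ1 and Pareto optimal allocation can be computed in pseudopolynomial time. We give a short, self-contained proof. Each good goes to its highest bidder, and an agent who violates EQ1 lowers one of its bids, taking the goods in cyclic order. The analysis is a counting argument, with none of the alternating paths or price-rise phases of the earlier proofs. For the same valuations, a particular choice of the violating agent gives exact EQ1 and $\eps$-Pareto optimality in time polynomial in the input size and $1/\eps$.
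\end{abstract}

\section{Introduction}

Suppose that $m$ indivisible goods are to be shared among $n$ agents who value them differently. One natural aim is \emph{equitability}: everyone should end up with the same utility. Since goods cannot be split, this is usually relaxed to \emph{equitability up to one good} (EQ1), which tolerates a gap between two agents if it is accounted for by a single good. A second aim is \emph{Pareto optimality} (PO): it should be impossible to help one agent without hurting another.

For additive valuations, either aim is easy to meet by itself. A greedy rule achieves EQ1 \citep{GMT14}, and giving each good to an agent who values it most achieves PO. \citet{FSVX19} studied the two together. They showed that the aims can conflict when some values are zero. Their main algorithmic theorem says that when all values are positive integers, at most $\vmax$, an EQ1+PO allocation can be found in $\poly(m,n,\vmax)$ time.

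The proofs of this theorem that we know maintain an equilibrium of a Fisher market. They transfer goods along alternating paths, raise prices when no transfer is available, and bound the two kinds of operation separately. We prove the theorem with an auction that has only one operation. Table~\ref{tab:results} lists the guarantees. For additive valuations with positive integer values, our contributions are as follows.

\begin{itemize}
\item We give a new proof of the EQ1+PO theorem (Theorem~\ref{thm:main}). While some agent violates EQ1, it lowers a single bid. This costs it at most one good, so it stays above the minimum utility. No agent can lower its bids much more often than the others, since it would then own nothing. Hence all agents act regularly, and the minimum utility keeps rising. The proof uses no outside results.

\item We show that if the worst violator always acts, the auction finds an EQ1 and $\eps$-PO allocation in $\poly(m,n,\log\vmax,1/\eps)$ time (Theorem~\ref{thm:eps}). This strengthens the approximate theorem of \citet{FSVX19}, in which EQ1 holds only up to a factor $1+3\eps$.
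\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Guarantee} & \textbf{Running time} & \textbf{Method} & \textbf{Source}\\
\midrule
EQ1 + PO & $\poly(m,n,\vmax)$ & market & \citet[Thm.~3]{FSVX19}\\
EQ1 + fPO & $\poly(m,n,\vmax)$ & market & \citet[Thm.~8]{GM24}\\
EQ1 + PO & $\poly(m,n,\vmax)$ & auction & Theorem~\ref{thm:main}\\
\midrule
$3\eps$-EQ1 + $\eps$-PO & $\poly(m,n,\log\vmax,1/\eps)$ & market & \citet[Thm.~5]{FSVX19}\\
EQ1 + $\eps$-PO & $\poly(m,n,\log\vmax,1/\eps)$ & auction & Theorem~\ref{thm:eps}\\
\bottomrule
\end{tabular}
\caption{Results for additive valuations with positive integer values. Here fPO is Pareto optimality against fractional allocations, and $3\eps$-EQ1 is EQ1 up to a factor $1+3\eps$. Theorem numbers of earlier papers refer to their arXiv versions.}
\label{tab:results}
\end{table}

\paragraph{Related Work}
The market approach is due to \citet{BKV18}, who used it for envy-freeness up to one good (EF1). \citet{FSVX19} adapted it to EQ1. \citet{GM24} removed the need to round the valuations and obtained the stronger guarantee fPO. Theirs is the simplest earlier proof that we know, and we compare it with ours in Section~\ref{sec:discussion}. The approach has also been applied to equitability for chores \citep{FSVX20} and for market values \citep{BELS24}.

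\citet{S26} reports a recent strongly polynomial algorithm for EF1+fPO allocations of goods, cited there as [DIM$^+$26]. We know that work only through this account, and cannot say whether its method covers EQ1. The EF1 statement does not itself give EQ1, because EF1, EQ1, and PO can be incompatible even for positive values \citep{FSVX19}.

Several of our ingredients are borrowed. Taking goods only from agents who stay above the minimum, and using integrality to pass from approximate to exact PO, come from \citet{BKV18} and \citet{FSVX19}. Measuring progress in units of utility comes from \citet{GM24}. Small bid increments that maintain approximate optimality are the basis of auction algorithms \citep{B90}; in particular, \citet{GK06} use two price levels a factor $1+\eps$ apart. The proof of Theorem~\ref{thm:eps} adapts the classical argument that an auction cannot overshoot an equilibrium \citep{DGS86}. What we add is the cyclic rule for lowering bids, and the analysis that it permits.

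\section{Preliminaries}

\paragraph{Problem instance}
The agents are $[n]=\{1,\dots,n\}$ and the goods are $[m]=\{1,\dots,m\}$. Agent $i$ has a \emph{positive integer} value $v_{i,j}$ for good $j$, and $\vmax=\max_{i,j}v_{i,j}$. Valuations are \emph{additive}: $v_i(S)=\sum_{j\in S}v_{i,j}$ for $S\subseteq[m]$.

\paragraph{Allocation}
An allocation $A=(A_1,\dots,A_n)$ partitions the goods into possibly empty bundles. We call $v_i(A_i)$ the \emph{utility} of agent $i$, and write $\mu(A)=\min_i v_i(A_i)$.

\paragraph{Equitable allocations}
Agent $k$ is a \emph{violator} in $A$ if $A_k\neq\emptyset$ and $v_k(A_k\setminus\{j\})>\mu(A)$ for every $j\in A_k$. An allocation is EQ1 if it has no violator. Equivalently, for all agents $i,k$ with $A_k\ne\emptyset$, some $j\in A_k$ satisfies $v_k(A_k\setminus\{j\})\le v_i(A_i)$.

\paragraph{Pareto optimality}
For $\eps\ge0$, an allocation $A$ is $\eps$-PO if no allocation $B$ satisfies $v_i(B_i)\ge(1+\eps)v_i(A_i)$ for all $i$, with strict inequality for some $i$. The case $\eps=0$ is PO.

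\section{Results}

We state the main theorem and the algorithm, reduce the theorem to two lemmas, and prove those lemmas. Section~\ref{sec:eps} contains a refinement that the main theorem does not need.

\subsection{Equitability and Pareto Optimality}

\begin{theorem}[\textbf{EQ1+PO for positive valuations}; \citealp{FSVX19}]\label{thm:main}
Every instance with additive valuations and positive integer values has an allocation that is EQ1 and PO. Such an allocation can be computed in $\poly(m,n,\vmax)$ time.
\end{theorem}

\paragraph{Description of the algorithm}
Algorithm~\ref{alg:auction} has a parameter $\eps=1/K$, where $K$ is a positive integer. Each agent has a \emph{bid} for each good, initially its value. The current allocation always gives each good to its highest bidder, with ties going to the agent of smallest index. In one \emph{step}, a violator divides one of its bids by $1+\eps$. Each agent works through its bids in the order $1,2,\dots,m,1,2,\dots$, whether or not it owns the good in question. The \emph{counter} $c_i$ records how many steps agent $i$ has taken.

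\begin{algorithm}[ht]
\DontPrintSemicolon
$b_{i,j}\leftarrow v_{i,j}$ and $c_i\leftarrow0$ for all $i\in[n]$ and $j\in[m]$\;
\While{the highest-bid allocation has a violator}{
  choose any violator $k$, and let $j\leftarrow 1+(c_k\bmod m)$\;
  $b_{k,j}\leftarrow b_{k,j}/(1+\eps)$ and $c_k\leftarrow c_k+1$\;
}
\Return the highest-bid allocation\;
\caption{Cyclic descending auction}\label{alg:auction}
\end{algorithm}

\paragraph{Analysis of the algorithm}
The counters determine the bids:
\begin{equation}\label{eq:bids}
b_{i,j}=v_{i,j}\,(1+\eps)^{-\lfloor (c_i+m-j)/m\rfloor}.
\end{equation}
Let $L\ge1$ be the least integer with $(1+\eps)^L>\vmax$, and let $D=mL$. Minimality gives $(1+\eps)^L\le2\vmax$. Since $(1+\eps)^K\ge2$, we also have $D\le mK\log_2(2\vmax)$.

\begin{lemma}[\textbf{Running time}]\label{lem:time}
Algorithm~\ref{alg:auction} stops after fewer than $2nD(m\vmax+1)$ steps.
\end{lemma}

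\begin{lemma}[\textbf{Correctness}]\label{lem:correct}
The output of Algorithm~\ref{alg:auction} is EQ1 and $\eps$-PO. If $\eps<1/(2m\vmax^2)$, it is also PO.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=3m\vmax^2$. By Lemma~\ref{lem:time}, the algorithm stops after $\poly(m,n,\vmax)$ steps, and by Lemma~\ref{lem:correct}, its output is EQ1 and PO. Each bid equals $v_{i,j}(K/(K+1))^e$, where $e$ is at most the number of steps. So every step can be carried out in exact arithmetic in $\poly(m,n,\vmax)$ time.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:time}}

We first show that no agent gets far ahead of another.

\begin{lemma}[\textbf{Balance}]\label{lem:balance}
At all times, $c_k\le c_i+D$ for all agents $i$ and $k$.
\end{lemma}

\begin{proof}
The counters start at zero and grow one unit at a time, so it suffices to show that $k$ cannot take a step when $c_k=c_i+D$. In that case, \eqref{eq:bids} gives
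\[
\frac{b_{k,j}}{b_{i,j}}=\frac{v_{k,j}}{v_{i,j}}\,(1+\eps)^{-L}\le \vmax(1+\eps)^{-L}<1
\qquad\text{for every good } j.
\]
Thus $k$ owns nothing and is not a violator.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Let $A^t$ be the allocation at \emph{time $t$}, that is, after $t$ steps, and let $\mu_t=\mu(A^t)$. Suppose that agent $k$ takes a step at time $t$. Only one bid of $k$ changes, and it falls. So $k$ loses at most one good, and no other agent loses any. Since $k$ was a violator, its new utility exceeds $\mu_t$. In particular, $\mu_{t+1}\ge\mu_t$.

Next, every agent takes at least one of any $2nD$ consecutive steps. Indeed, while $c_i$ stays fixed, Lemma~\ref{lem:balance} confines the other counters to $[c_i-D,\,c_i+D]$. This leaves room for at most $2(n-1)D$ steps.

Now suppose that the algorithm runs from time $t$ to time $t+2nD$. Each agent takes a step in this interval. Its last such step, at time $s\ge t$ say, leaves it with utility greater than $\mu_s\ge\mu_t$, and it loses nothing in the rest of the interval. Utilities are integers, so
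\[
\mu_{t+2nD}\ge\mu_t+1.
\]
The minimum utility lies between $0$ and $m\vmax$, and the bound follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:correct}}

\begin{proof}
The output $A$ has no violator, so it is EQ1. Using the final counters, give agent $i$ the weight $w_i=(1+\eps)^{-\lfloor c_i/m\rfloor}$. By \eqref{eq:bids}, we have $b_{i,j}\le w_iv_{i,j}\le(1+\eps)b_{i,j}$. Since $A$ gives every good to a highest bidder, every allocation $B$ satisfies
\begin{equation}\label{eq:welfare}
\sum_i w_iv_i(B_i)
\le(1+\eps)\sum_i\sum_{j\in B_i}b_{i,j}
\le(1+\eps)\sum_i\sum_{j\in A_i}b_{i,j}
\le(1+\eps)\sum_i w_iv_i(A_i).
\end{equation}
The weights are positive, so $A$ is $\eps$-PO.

Let $w_{\min}$ and $w_{\max}$ be the smallest and largest weights. Lemma~\ref{lem:balance} gives $w_{\max}\le(1+\eps)^Lw_{\min}\le2\vmax w_{\min}$. If $A$ is not PO, then in some allocation $B$ no agent loses utility and some agent gains at least $1$. By \eqref{eq:welfare},
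\[
w_{\min}\le\sum_i w_i\bigl(v_i(B_i)-v_i(A_i)\bigr)
\le\eps\sum_i w_iv_i(A_i)
\le\eps\,m\vmax w_{\max}
\le2\eps\,m\vmax^2\,w_{\min}.
\]
This is impossible when $\eps<1/(2m\vmax^2)$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\begin{remark}[\textbf{One bid at a time}]
Take two agents with identical valuations and at least two goods. If a violator lowered all of its bids at once, one agent would always own everything, and the algorithm would never stop. Lowering the bids cyclically moves at most one good per step, while keeping each agent's bids nearly proportional to its values. The first property gives EQ1, and the second gives PO.
\end{remark}

\subsection{Exact Equitability and Approximate Pareto Optimality}\label{sec:eps}

So far the violator could be chosen arbitrarily. Choosing the worst one removes the factor $m\vmax+1$ from Lemma~\ref{lem:time}, with the following consequence.

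\begin{theorem}[\textbf{EQ1+$\eps$-PO for positive valuations}]\label{thm:eps}
Given an instance with additive valuations and positive integer values, and a rational $\eps>0$, an allocation that is EQ1 and $\eps$-PO can be computed in $\poly(m,n,\log\vmax,1/\eps)$ time.
\end{theorem}

Define $f_k(S)=v_k(S)-\max_{j\in S}v_{k,j}$, with $f_k(\emptyset)=0$. Adding a good to $S$ cannot decrease $f_k(S)$. Agent $k$ is a violator exactly when $f_k(A_k)>\mu(A)$. So if there is any violator, an agent maximizing $f_k(A_k)$ is one.

\begin{lemma}[\textbf{Worst-violator rule}]\label{lem:worst}
If every step is taken by an agent maximizing $f_k(A_k)$, then Algorithm~\ref{alg:auction} stops after at most $2nD$ steps.
\end{lemma}

\begin{proof}
Let $c^t$ be the vector of counters at time $t$; its entries sum to $t$. If some agent never takes a step, Lemma~\ref{lem:balance} bounds every counter by $D$, and we are done. Otherwise, let $\tau$ be the first time at which all counters are positive. The step at time $\tau-1$ raised a counter from $0$ to $1$, so all entries of $c^\tau$ are at most $D$ by Lemma~\ref{lem:balance}. In particular, $\tau\le nD$.

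Write $M_t=\max_k f_k(A_k^t)$, and choose $s<\tau$ minimizing $M_s$. A step at time $t<\tau$ leaves the agent who takes it with utility at least $M_t\ge M_s$. Every agent takes such a step, and loses nothing between its last one and time $\tau$. Since the minimum utility never falls,
\begin{equation}\label{eq:floor}
\mu_t\ge M_s\qquad\text{for all } t\ge\tau.
\end{equation}

Let $d=c^s+(D,\dots,D)$. The bids that \eqref{eq:bids} assigns to $d$ are the bids at time $s$ divided by $(1+\eps)^L$, so their highest-bid allocation is $A^s$. We claim that $c^t\le d$ coordinatewise for all $t\ge\tau$. This holds at time $\tau$. Suppose that $c^t\le d$ and $c_k^t=d_k$. Passing from $c^t$ to $d$ leaves the bids of $k$ unchanged and raises no other bid, so $A_k^t\subseteq A_k^s$. By \eqref{eq:floor},
\[
f_k(A_k^t)\le f_k(A_k^s)\le M_s\le\mu_t.
\]
Thus $k$ is not a violator and does not take the next step. This proves the claim. The number of steps is therefore at most $\sum_i d_i=s+nD\le2nD$.
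\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Run Algorithm~\ref{alg:auction} with $K=\lceil1/\eps\rceil$ and the worst-violator rule. By Lemma~\ref{lem:worst}, it takes at most $2nmK\log_2(2\vmax)$ steps, so the bids also have polynomially many bits. By Lemma~\ref{lem:correct}, the output is EQ1 and $(1/K)$-PO, and hence $\eps$-PO.
\end{proof}

\begin{remark}
With $K=3m\vmax^2$, the same rule finds an exactly EQ1 and PO allocation in at most $6nm^2\vmax^2\log_2(2\vmax)$ steps.
\end{remark}

\section{Discussion}\label{sec:discussion}

For positive additive valuations, the EQ1+PO theorem follows from a counting argument and one weighted welfare inequality. The original proof of \citet{FSVX19} rounds the instance, preprocesses it, runs a three-phase algorithm, and analyzes it through eighteen lemmas. \citet{GM24} shorten this considerably. They still maintain a maximum bang-per-buck graph, search it for alternating paths, and alternate transfers with price rises. Both analyses also rest on a potential-function bound of \citet{BKV18} on the number of consecutive transfers. That machinery is needed because an exact equilibrium lets a good move only when it is tied, and tied goods must be kept from circulating forever. In the auction, a good moves only when a bid falls. It is therefore enough to count steps, and Lemma~\ref{lem:balance} does this.

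The auction has two limitations. Its bids are only approximately proportional to the values, so our argument gives PO but not the fPO guarantee of \citet{GM24}. Its running time for exact PO is also pseudopolynomial, as in the original theorem. It would be interesting to know whether shrinking $\eps$ during the run can remove either limitation. Positivity, which enters through Lemma~\ref{lem:balance}, cannot be dropped: with zero values, an EQ1+PO allocation need not exist \citep[Example~1]{FSVX19}.

\end{document}
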